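# On the Optimal Margin of Orthogonal Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for recurrent neural networks (RNNs) favor a recurrent matrix of spectral norm one, such as an orthogonal matrix. These bounds are informative only if the constraint leaves a reasonable margin. We determine that margin, measured relative to the radius of the hidden states. For parity of length $t$, its optimal value over all widths, all nondecreasing 1-Lipschitz activations and all 1-Lipschitz readouts is
$$\frac{1+o(1)}{\sqrt{\log_2\log t}}.$$
We also show: (1) Up to a constant factor, no task is harder than parity. A one-layer orthogonal ReLU RNN with an affine readout realizes any labeling with margin $\Omega(1/\sqrt{\log\log t})$, and width $O(t\log\log t)$ suffices for any finite automaton. (2) This rate is optimal for every regular language outside $\mathsf{AC}^0$. (3) The tanh activation is strictly worse, and gates can improve the margin by only a factor $O(\sqrt{\log\log t})$.

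## 1 Introduction

An RNN carries its past in a hidden state that is multiplied by the same matrix at every step. If the spectral norm of this matrix is below one, old inputs fade exponentially (Miller and Hardt, 2019). If it is above one, small perturbations can grow exponentially. Orthogonal and unitary RNNs (Arjovsky et al., 2016) are designed to lie between these cases.

Chen, Li and Zhao (2019) give a statistical argument for this design. They study vanilla RNNs,
$$h_s=\sigma(Uh_{s-1}+Wx_s),\qquad \|U\|_2\le B. \tag{1}$$
For $m$ sequences of length $t$, the main term of their generalization bound has order
$$\frac{B_V\lambda_t}{\gamma}\cdot\frac{d}{\sqrt m}\sqrt{\log\Big(t\sqrt{dm}\,\frac{B^t-1}{B-1}\Big)}. \tag{2}$$
Here $d^2$ is the number of parameters, $\gamma$ is the margin, $B_V$ bounds the readout, and $\lambda_t$ bounds the hidden state. They suggest that $B=1$ balances representation against generalization, and they leave a sharp characterization of the margin open.

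The suggestion depends on the open problem. If the margin at $B=1$ were exponentially small, (2) would be exponentially large. We therefore ask:

***Q.1) How much margin does the constraint $\|U\|_2\le1$ cost?***

***Q.2) How does this cost depend on the activation, on a small excess in the norm, and on gating?***

Unconstrained RNNs simulate all finite automata (Minsky, 1967; Korsky and Berwick, 2019). Later work studies which languages survive restrictions on connectivity (Knorozova and Ronca, 2023), on the eigenvalues of linear recurrences (Grazzi et al., 2024), or on arithmetic (Nowak et al., 2026). Two results are closer to ours. Emami et al. (2019) show that orthogonal ReLU RNNs reproduce all contractive ones. Anil et al. (2019) show that a norm-constrained network with monotone activations must be linear if it preserves gradient norms everywhere. Neither gives the margin attainable on a task with long memory.

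**Our Contribution.** We define the *normalized margin* as the margin of a 1-Lipschitz readout divided by the radius of the set of hidden states. It corresponds to the ratio $\gamma/(B_V\lambda_t)$ in (2), and it is at most one.

**Theorem 1 (informal).** *With $\|U\|_2\le1$, every binary task on sequences of length $t$ can be realized with normalized margin $\Omega(1/\sqrt{\log\log t})$. For parity, and for every task that contains modular counting, no width and no monotone 1-Lipschitz activation achieves a better rate.*

Both directions come from one fact. A monotone activation can turn a stored vector through a constant angle in $n$ steps while losing a fraction of order $1/n$ of its length, and it cannot do better. Hence a memory that is updated once every $n$ steps lasts about $n^2$ steps. Reaching length $t$ takes $\log_2\log t$ squarings of the time scale, and each scale adds to the squared radius.

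**Comparison with Existing Results.** Rescaling the classical automaton simulation to norm one gives margin $2^{-O(t)}$. Storing the whole input in a delay line gives $t^{-1/2}$ and needs a nonlinear readout. We know of no earlier sharp rate for nonlinear RNNs of norm one. Table 1 lists the results for parity.

**Table 1.** Best normalized margin for parity of length $t$, at any width.

| Model | Normalized margin | Reference |
|---|---|---|
| $B<1$ | at most $B^{t-1}$ | Section 4 |
| Linear activation, $B\ge1$ | $t^{-1/2}$ | Section 5 |
| tanh, $B=1$ | $O(\sqrt{\log\log t/\log t})$ | Theorem 5 |
| ReLU (optimal), $B=1$ | $(1+o(1))/\sqrt{\log_2\log t}$ | Theorem 4 |
| ReLU (optimal), $B=1+\epsilon$ | $(1+o(1))/\sqrt{\log_2\log\min\{t,1/\epsilon\}}$ | Theorem 4 |
| Minimal gated unit, norm one | $1$ | Section 5 |

**Notations.** Vector norms are Euclidean and matrix norms are spectral. A *contraction* is a linear map of norm at most one. We write $[n]=\{1,\dots,n\}$, and $e_\mu$ denotes a standard basis vector. For $b\in\{\pm1\}^n$, let $b^{\oplus i}$ be $b$ with its $i$-th sign flipped, and put $\partial_if(b)=(f(b)-f(b^{\oplus i}))/2$.

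## 2 Margin of Vanilla RNNs

We study (1) under two assumptions.

**Assumption 1.** The inputs are one-hot encodings of letters from a finite alphabet $\Sigma$, so $W$ includes any bias. The initial state $h_0$ is a parameter.

**Assumption 2.** The activation $\sigma$ is entrywise, nondecreasing and 1-Lipschitz.

A *task* is a map $z:\Sigma^*\to\{\pm1\}$. We only consider lengths $t$ at which it is not constant. Parity is the task $z(x)=\prod_sx_s$ on $\Sigma=\{\pm1\}$.

**Definition 1.** Let $\rho$ be the radius of the smallest ball that contains $h_0,\dots,h_t$ for all inputs. The normalized margin of a network with a 1-Lipschitz readout $f$ is $\gamma/\rho$, where
$$\gamma=\min_{x\in\Sigma^t}z(x)f(h_t(x)).$$
We write $\Gamma_t(z,B)$ for its supremum over all widths, activations, readouts and weights with $\|U\|_2\le B$.

As in (2), the weights may depend on $t$. For a given network, the best $\gamma$ is half the distance between the sets $\mathcal H_+$ and $\mathcal H_-$ of final states with the two labels. It is attained by $f(h)=(\operatorname{dist}(h,\mathcal H_-)-\operatorname{dist}(h,\mathcal H_+))/2$.

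**Definition 2.** A task *counts* if there are words $\alpha,\omega$, words $u_+,u_-$ of equal length $\kappa$, and a nonconstant function $\psi$ on some $\mathbb Z/k\mathbb Z$, such that for all $n\ge1$ and $b\in\{\pm1\}^n$,
$$z(\alpha u_{b_1}\cdots u_{b_n}\omega)=\psi(\#\{i:b_i=-1\}\bmod k).$$

Every regular language outside $\mathsf{AC}^0$ counts. Barrington et al. (1992) prove that a regular language with syntactic morphism $\eta$ is in $\mathsf{AC}^0$ if and only if no set $\eta(\Sigma^\kappa)$ contains a nontrivial group. Given such a group, choose $u_+$ mapping to its identity and $u_-$ mapping to another element, and let $(\alpha,\omega)$ be a context that distinguishes them.

**Theorem 2.** *If $z$ counts, then along the lengths $t=|\alpha|+|\omega|+\kappa n$,*
$$\Gamma_t(z,1)=O\big(1/\sqrt{\log\log t}\big).$$
*The bound remains true if $U$, $W$ and $\sigma$ change at every time step.*

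**Theorem 3.** *For all large $t$, each of the following is achieved by a ReLU RNN (1) with orthogonal $U$ whose hidden states have norm at most one.*

*(a) A regular task is realized with margin $c/\sqrt{\log\log t}$ by a 1-Lipschitz affine readout, at width $O(t\log\log t)$. The constants depend only on the task.*

*(b) An arbitrary task is realized with margin $c/\sqrt{\log\log t}$ by a 1-Lipschitz affine readout, at width $2^{O(t)}$.*

*(c) All $|\Sigma|^t$ inputs are mapped to final states at pairwise distance at least $c/\sqrt{\log\log t}$, at width $O(t^2\log\log t)$.*

*In (b) and (c), the constants depend only on $|\Sigma|$.*

Thus a regular language outside $\mathsf{AC}^0$, such as the word problem of a nontrivial finite group, has optimal normalized margin $\Theta(1/\sqrt{\log\log t})$ along an arithmetic progression of lengths. Orthogonality, weight sharing and an affine readout together cost only a constant factor.

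**Remark 1.** These networks belong to the model of Chen et al. (2019). Clipping the ReLU at one does not change their states, a start symbol can supply $h_0$, and a constant unit can supply the readout offset. In (a), the ramp risk is zero under every input distribution, and (2) is $\mathrm{poly}(t)/\sqrt m$ up to logarithms.

## 3 Proof of Main Results

This section states five lemmas and explains how they combine. The details are in Appendix A.

The first lemma says that a difference of states can depart from linear evolution only by losing length. It is a form of the firm nonexpansiveness of monotone activations (Combettes and Pesquet, 2020).

**Lemma 1.** *Suppose two states with difference $\delta$ read the same letter, and let $\delta'$ be their new difference. Then*
$$\|\delta'-U\delta\|^2\le B^2\|\delta\|^2-\|\delta'\|^2 .$$

*Proof.* By Assumption 2, $\delta'=DU\delta$ for a diagonal matrix $D$ with entries in $[0,1]$. Now use $(1-D_{ii})^2\le1-D_{ii}^2$. ∎

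The second lemma converts this into a bound that does not involve the dimension.

**Lemma 2.** *Let $b$ be uniform on $\{\pm1\}^n$, let $H_0$ be fixed, and let $H_s=T_{s,b_s}(H_{s-1})\in\mathbb R^d$. Suppose there are $\kappa\ge1$ and contractions $A_s$ such that both maps $T=T_{s,\pm}$ satisfy, for all $y,y'$,*
$$\|T(y)-T(y')-A_s(y-y')\|^2\le\kappa\big(\|y-y'\|^2-\|T(y)-T(y')\|^2\big). \tag{3}$$
*If $\mathbb E\|H_s-\mathbb EH_s\|^2\le1$ for all $s$ and $\mathbb E\|\partial_iH_n\|^2\ge g$ for all $i$, then*
$$g\le\frac{1+o(1)}{\log_2\log n},$$
*where the $o(1)$ depends only on $n$ and $\kappa$.*

The proof sorts the Fourier coefficients of $H_s$ by the age of the oldest input they involve. On average over $s$, each range of ages from $k$ to about $k^2$ carries variance nearly $g$. Theorem 2 follows because, in a counting task, every block of the input influences the label.

For Theorem 3, fix a finite monoid $M$. Constants in the rest of this section may depend on $M$.

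**Definition 3.** A *step* is a map
$$y\mapsto G'\operatorname{act}(Gy+w)+w',$$
where $G,G'$ are contractions and each unit of $\operatorname{act}$ is a ReLU or the identity. Only $w$ may depend on the current letter. A *program* is a sequence of steps. A *register* of amplitude $a\in(0,1]$ stores $\mu\in M$ as $ae_\mu$.

On their intended inputs, all our programs have preactivations of size $O(1)$. The next lemma multiplies two registers with a loss that vanishes as more time is allowed.

**Lemma 3.** *There is a constant $C$ such that, for all $T\ge1$ and $a\in(0,1]$, a program of $T$ steps with $O(1)$ units each maps*
$$(ae_\mu,ae_\nu)\mapsto a\exp(-C/T)\,e_{\mu\nu}\qquad\text{for all }\mu,\nu\in M.$$

The proof rotates a vector through many nearby projections, as in the quantum Zeno effect (Misra and Sudarshan, 1977). We then arrange these multiplications in a tree of doubly logarithmic height, a device familiar from parallel algorithms (Valiant, 1975).

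**Lemma 4.** *For every $P\ge3$, there is a program that reads $\mu_s\in M$ at step $s\le P$ and whose state consists of $K+1$ cells, with $K\le\log_2\log P+O(1)$. At every step $s$:*

*(i) Each cell uses $O(1)$ units and coordinates, and has $O(1)$ possible vectors.*

*(ii) Each such vector has a value in $M$. Vectors with different values are at distance at least $\sqrt2a_\infty$, for a constant $a_\infty>0$.*

*(iii) The ordered product of the values is $\mu_1\cdots\mu_s$.*

This program has time-dependent weights, and its answer is spread over several cells. We tie the weights by running all time shifts of the program at once. To collect the answer, we use a switch that is exactly lossless until a timer triggers it shortly before time $t$.

**Lemma 5.** *Let $t$ be large and let $\eta_1,\dots,\eta_{2t}:\Sigma\to M$ be arbitrary maps. There is a ReLU RNN, obtained by iterating one step, with $\|U\|_2\le1$, width $O(t\log\log t)$, and hidden norm $O(\sqrt{t\log\log t})$ at all times. Its vector $y$ has an output block that the recurrence does not read. At time $t$ this block equals*
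$$\big(a\,e_{\eta_{\phi+1}(x_1)\cdots\eta_{\phi+t}(x_t)}\big)_{\phi\in\Phi}.$$
*Here $a=\Omega(1)$, $\Phi\subseteq\{0,\dots,t\}$ and $|\Phi|\ge t/2$. Neither $a$ nor $\Phi$ depends on the maps $\eta_k$.*

For a regular task, all these registers hold the same answer. An affine readout then has margin $\Omega(\sqrt t)$, which gives Theorem 3(a) after normalization. Parts (b) and (c) use $M=\{\pm1\}$ to compute an error-correcting code of the input.

## 4 Refined Margin Bounds

For parity, the two arguments agree in the leading constant, even when the norm is slightly above one.

**Theorem 4.** *Let $B\ge1$ and $\tau=\min\{t,1/(B-1)\}$, with $1/0=\infty$. As $\tau\to\infty$,*
$$\Gamma_t(\mathrm{parity},B)=\frac{1+o(1)}{\sqrt{\log_2\log\tau}},$$
*and ReLU networks attain this value.*

The proof is in Appendix B.1. For $B<1$, flipping the first letter gives $2\gamma\le2\rho B^{t-1}$. The transition at one is therefore very uneven. For fixed $0<\beta<1$, the choice $B=1-t^{-\beta}$ makes the margin superpolynomially small, whereas $B=1+t^{-\beta}$ does not even change its leading constant.

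The default activation of Chen et al. (2019) cannot reach the optimal rate.

**Theorem 5.** *A tanh RNN of any width with $\|U\|_2\le1$ has normalized margin $O(\sqrt{\log\log t/\log t})$ on parity.*

The proof is in Appendix B.2. It shows that, for tanh, the loss caused by an update cannot be made negligible by performing the update slowly.

## 5 Extensions to Linear and Gated RNNs

If $\sigma$ is the identity, then $h_t$ is an affine function of the input signs. For parity this gives
$$\rho^2\ge\mathbb E\|h_t-\mathbb Eh_t\|^2=\sum_{i=1}^t\mathbb E\|\partial_ih_t\|^2\ge t\gamma^2$$
for every $U$, and a delay line attains equality. The improvement from $t$ to $\log\log t$ is thus due to the nonlinearity.

The minimal gated unit (MGU), in the form studied by Chen et al. (2019), computes
$$r_s=\operatorname{sigmoid}(W_rx_s+U_rh_{s-1}),$$
$$h_s=(1-r_s)\odot h_{s-1}+r_s\odot\sigma\big(W_hx_s+U_h(r_s\odot h_{s-1})\big).$$
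Take one ReLU unit with $h_0=0$, $U_r=0$, $U_h=-1$ and $W_hx\equiv1$. Let the gate tend to $0$ on the letter $+1$ and to $1$ on the letter $-1$. In the limit, $+1$ preserves $h\in\{0,1\}$ and $-1$ replaces it by $1-h$. So the supremum of the normalized margin is one.

At norm one, gating therefore improves the margin on parity by the factor $(1+o(1))\sqrt{\log_2\log t}$. By Theorem 3(b), no architecture improves it by more than $O(\sqrt{\log\log t})$ on any task. Gates may still save a great deal of width, as this example suggests.

## 6 Discussions and Open Problems

**(I) Width.** We do not know whether the width in Theorem 3(a) is necessary. With time-dependent weights, Lemma 4 attains the optimal rate with $O(\log\log t)$ units and a Lipschitz readout.

**(II) Smooth activations.** For tanh, the optimal margin lies between $t^{-1/2}$, given by a delay line of small amplitude, and the bound of Theorem 5. Its order remains open.

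**(III) Stacked layers.** Theorem 2 concerns one recurrent layer. A stack in which each layer separately has norm one need not satisfy (3).

**(IV) Training.** We determine the best margin that holds on all inputs. The margin that gradient descent finds on a particular distribution, which Chen et al. (2019) also ask about, is not addressed here.

## A Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2

Expand $H_s=\sum_{S\subseteq[s]}\widehat H_s(S)\prod_{j\in S}b_j$. For $u\le s$, and for $u<i\le s$, define
$$V(u,s)=\sum_{S\cap[u]\ne\emptyset}\|\widehat H_s(S)\|^2,\qquad X(u,i,s)=\sum_{S\cap[u]\ne\emptyset,\ i\in S}\|\widehat H_s(S)\|^2 .$$
Then $0\le V\le1$, and $V$ is nondecreasing in $u$.

By (3), all the maps $T$ are nonexpansive. Hence
$$\sum_{S\ni i}\|\widehat H_s(S)\|^2=\mathbb E\|\partial_iH_s\|^2\ge\mathbb E\|\partial_iH_n\|^2\ge g.$$
A set containing $i$ either meets $[u]$, or meets $[i]$ but not $[u]$. Therefore
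$$V(i,s)-V(u,s)\ge g-X(u,i,s). \tag{4}$$

*Bounding $X$.* Obtain $b'$ from $b$ by independently resampling the first $u$ signs, and put $\delta_r=H_r(b)-H_r(b')$ for $r\ge u$. Parseval's identity gives
$$\mathbb E\|\delta_r\|^2=2V(u,r),\qquad\mathbb E\|\partial_i\delta_s\|^2=2X(u,i,s),$$
where $\partial_i$ flips the common $i$-th sign.

Let $\xi_r=\delta_r-A_r\delta_{r-1}$. Then
$$\delta_s=A_s\cdots A_i\,\delta_{i-1}+\sum_{r=i}^sA_s\cdots A_{r+1}\,\xi_r .$$
The operator $\partial_i$ is an orthogonal projection in $L^2$. It annihilates the first term, which does not depend on $b_i$. By Cauchy–Schwarz and (3),
$$X(u,i,s)\le\kappa(s-i+1)\,\Delta,\qquad\text{where }\Delta=V(u,i-1)-V(u,s). \tag{5}$$

*Averaging over time.* Let $n'=\lfloor n/2\rfloor$, and let $\operatorname{avg}$ denote the average over $n'<s\le2n'$. For $0\le N\le n'$, put $v(N)=\operatorname{avg}V(s-N,s)$. This function is nonincreasing, with values in $[0,1]$.

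Fix positive integers $k,q$ with $qk\le n'$. Some $N\in\{k,2k,\dots,qk\}$ satisfies $v(N-k)-v(N)\le1/q$. Take $i=s-k+1$ and $u=s-N$. Shifting the averaging window by $k$ changes an average of numbers in $[0,1]$ by at most $k/n'\le1/q$. Together with (4), this gives
$$\operatorname{avg}\Delta\le\frac2q,\qquad v(k-1)-v(qk)\ge g-\operatorname{avg}X. \tag{6}$$
By (5), $\operatorname{avg}X\le2\kappa k/q$.

*Iterating.* Put $\theta=1/\log n$ and $Q=4\kappa/\theta$. Define $k_0=1$ and $k_{j+1}=\lceil2\kappa k_j/\theta\rceil k_j+1$. Then $k_{j+1}\le Qk_j^2$, so $k_j\le Q^{2^j}$. Whenever $k_{j+1}\le n'$, (6) yields
$$v(k_j-1)-v(k_{j+1}-1)\ge g-\theta.$$
This holds for all $j<J$, where
$$J=\Big\lfloor\log_2\frac{\log n'}{\log Q}\Big\rfloor=(1-o(1))\log_2\log n.$$
Summing over $j$ gives $g\le1/J+\theta$. ∎

### A.2 Proof of Theorem 2

Let $H_s$ be the state after reading $\alpha u_{b_1}\cdots u_{b_s}$, divided by $\rho$. Its variance is at most one. Lemma 1 and Cauchy–Schwarz give (3), where $A_s$ is the product of the $\kappa$ recurrent matrices used in block $s$.

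The number of negative signs other than $b_i$ is asymptotically uniform modulo $k$. Also $\psi(r)\ne\psi(r+1)$ for some $r$. So for large $n$, flipping $b_i$ changes the label with probability at least $1/(2k)$.

On that event the final states are at distance at least $2\gamma$. Reading $\omega$ does not increase distances, so $\|\partial_iH_n\|\ge\gamma/\rho$. Now apply Lemma 2 with $g=\gamma^2/(2k\rho^2)$. ∎

### A.3 Proof of Lemma 3

We first record three facts, which are also used in later proofs.

*Combining steps.* A direct sum of steps is a step. So is a step preceded or followed by a contraction. In particular, a register can be kept unchanged or reduced to any smaller amplitude. The current letter can be written into a new register through $w$.

*Lookup.* Given $k=O(1)$ registers of amplitude $a$, one step can write any function of their contents and the current letter into a register of amplitude $\Omega(a)$. Use one ReLU for each possible tuple. Its preactivation is the sum of the $k$ corresponding register coordinates, plus $a$ if the letter matches, minus $ka$. The matching unit outputs $a$, and all others output zero. Rescaling by constants makes both matrices contractions.

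*Conversion to an RNN.* An identity unit with preactivation $\zeta\ge-R$ can be replaced by $\operatorname{ReLU}(\zeta+R)-R$. Iterating a step with only ReLU units gives an RNN (1), with
$$U=GG',\qquad Wx=w(x)+Gw',\qquad y_s=G'h_s+w'.$$

We now compute an absolute value with small loss. Let $n\ge2$ and $\vartheta=\pi/(2n)$, and embed a scalar $\zeta$ as $(\zeta,0)$. Suppose that positive inputs lie on the ray of angle $j\vartheta$ and negative inputs on the ray of angle $\pi-j\vartheta$, where $0\le j<n$.

Project onto the half-plane of directions $[(j+1)\vartheta,(j+1)\vartheta+\pi]$. This moves the first ray to angle $(j+1)\vartheta$, multiplies its lengths by $\cos\vartheta$, and fixes the second ray. Next project onto the mirror image of this half-plane in the vertical axis. This moves the second ray in the same way and fixes the first.

Each projection is a step with one ReLU and one identity unit. After $2n$ steps, both rays are vertical, and the second coordinate is $c_n|\zeta|$, where
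$$c_n=\cos^n\frac{\pi}{2n}\ge\exp(-2/n). \tag{7}$$

Next we express multiplication through two absolute values. Let $(\omega_\mu)_{\mu\in M}$ be distinct rows of an $N\times N$ Hadamard matrix, with $N\le2|M|$. Put
$$p=\frac{\omega_\mu\otimes\mathbf 1}{N},\qquad q=\frac{\mathbf 1\otimes\omega_\nu}{N},\qquad\chi_{\mu,\nu}=\frac{\omega_\mu\otimes\omega_\nu}{N}.$$
The map $(e_\mu,e_\nu)\mapsto(p+q,p-q)/\sqrt2$ extends to a linear isometry. Take entrywise absolute values and apply the contraction $(y,y')\mapsto(y-y')/\sqrt2$. The result is
$$\frac{|p+q|-|p-q|}{2}=\chi_{\mu,\nu}.$$

The vectors $\chi_{\mu,\nu}$ are orthonormal, so a contraction maps each of them to $e_{\mu\nu}\otimes\chi_{\mu,\nu}$. A second absolute value gives $e_{\mu\nu}\otimes(\mathbf 1\otimes\mathbf 1)/N$, and a contraction maps this to $e_{\mu\nu}$.

All these maps are positively homogeneous. For $T\ge8$, use (7) with $n=\lfloor T/4\rfloor\ge T/8$ for both absolute values. This takes at most $T$ steps and retains a factor of at least $\exp(-32/T)$. For $T<8$, use a lookup. In both cases, pad with identity steps and reduce the amplitude to $a\exp(-C/T)$, with $C$ large enough. ∎

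### A.4 Proof of Lemma 4

Fix a constant $a_0\in(0,1]$. Set $n_0=1$ and
$$r_j=\max\Big\{2,\Big\lfloor\frac{n_j}{(j+1)^3}\Big\rfloor\Big\},\qquad n_{j+1}=r_jn_j,$$
$$T_j=\Big\lceil\frac{n_j}{j+1}\Big\rceil,\qquad a_{j+1}=a_j\exp(-Cr_j/T_j).$$
Since $n_j\ge2^j$, we have $r_j/T_j\le2(j+1)2^{-j}+(j+1)^{-2}$. This is summable, so $a_j$ decreases to some $a_\infty>0$.

The numbers $q_j=n_j/(16(j+1)^3)$ satisfy $q_{j+1}\ge q_j^2$ and eventually exceed $2$. Hence the least $K$ with $n_K\ge P$ is at most $\log_2\log P+O(1)$.

*The schedule.* Put $\mu_s=1$ for $s\le0$. For $i\in\mathbb Z$, let *item $i$ of level $j$* be the product of the $\mu_s$ with $(i-1)n_j<s\le in_j$. We make it available, with amplitude $a_j$, at time $in_j+d_j$, where $d_j=n_0+\dots+n_{j-1}$. For level zero, step $s$ writes $a_0e_{\mu_s}$ into an input cell.

There is one further cell for each level $j<K$. It handles the items of its level in groups of $r_j$, beginning at indices $i\equiv1\pmod{r_j}$. When an item becomes available, the cell proceeds as follows.

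1. It reduces the item to the amplitude of its running product. At the start of a group, the running product is the identity with amplitude $a_j$, supplied by a bias.
2. It multiplies the running product on the right by the item, using Lemma 3 with $T_j$ steps.
3. It rests for $n_j-T_j$ steps, until the next item is available.

Group $i$ is complete at time $(ir_j+1)n_j+d_j=in_{j+1}+d_{j+1}$, with amplitude $a_{j+1}$. Its product is item $i$ of level $j+1$, as required. Items of level $K$ are discarded. At every step each cell is read at most once, so the joint update is a step. The initial state is the state of this schedule at time zero.

*The three properties.* The vector of a cell is determined by the two factors of its current multiplication, which gives (i). Its value is their product. The remaining steps of the multiplication are nonexpansive and end in a register of amplitude at least $a_\infty$, which gives (ii).

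At time $s$, cell $j$ is processing item $i=\lceil(s-d_j)/n_j\rceil-1$. For $j\ge1$, cell $j-1$ is then working on its group $i+1$, which begins just after that item ends. Cell zero is processing $\mu_{s-1}$, and the input cell holds $\mu_s$. So the cells cover consecutive intervals ending at $s$. Since $s\le n_K$, the first interval starts at a position at most $1$. This proves (iii). ∎

### A.5 Proof of Lemma 5

**Pipelines.** A program of $P$ steps can be turned into a single step acting on $P+1$ blocks, called *stages*. Stage zero holds the constant initial state. At each time, stage $k$ receives step $k$ applied to the previous content of stage $k-1$, with input $\eta_k(x_s)$. We initialize every stage, and its hidden units, as on the all-identity input.

At time $s$, stage $\phi+s$ then holds the state of the program on
$$\underbrace{1,\dots,1}_{\phi},\ \eta_{\phi+1}(x_1),\dots,\eta_{\phi+s}(x_s). \tag{8}$$
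Every other stage also holds the state of the program on some valid input.

Our main pipeline has $2t$ steps and runs Lemma 4 on the $t$ products of consecutive pairs of inputs. An odd step keeps the $K+1$ cells unchanged and stores its input. The following even step performs one step of Lemma 4, filling the input cell with the product of the pair by a lookup. This lookup fixes $a_0$. The pipeline has $O(tK)$ units, and the coordinates of its cells are bounded by a constant $R\ge1$.

Below we choose a time $s_0$ shortly before $t$. Let $\Phi=\{0\le\phi\le t:\phi+s_0\text{ is even}\}$.

**Switches.** For each $\phi\in\Phi$, modify the odd step $\phi+s_0+1$. For every cell coordinate $\zeta$, and a control value $c$, compute
$$p=\frac{\zeta+c}{\sqrt2},\qquad q=\max\Big\{\frac{\zeta-c}{\sqrt2},-R\Big\}.$$
Send $(p+q)/\sqrt2$ along the main pipeline. Send $(p-q)/\sqrt2$ to a separate pipeline, the *head* of $\phi$. Both linear maps are orthogonal, so this is a step.

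If $c=0$, the two outputs are $\zeta$ and $0$. If $c=3R$, then $q=-R$, and the head receives
$$\frac\zeta2+\frac{3R}{2}+\frac{R}{\sqrt2}\ \ge R. \tag{9}$$

Let $N=O(tK)$ be the number of switches. Add a delay line of ReLU units numbered $0,\dots,s_0$, with an initial pulse $3R\sqrt N$ in unit zero. Its last unit feeds every control with weight $N^{-1/2}$, which is an isometry. Thus $c=3R$ at time $s_0+1$, and $c=0$ at all other times.

**Decoding.** By (9) and Lemma 4, each cell reaches the head as one of $O(1)$ vectors in dimension $O(1)$. Add the zero vector to this set, with value $1\in M$. Vectors with different values are at distance $\Omega(1)$.

With positive probability, a random unit direction separates all these pairs by $\Omega(1)$. Along such a direction, interpolate the one-hot values piecewise linearly. This needs $O(1)$ ReLUs with weights $O(1)$. After rescaling, one step converts all $K+1$ cells into registers of a common amplitude $\Omega(1)$.

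**Finishing at time $t$.** Any $k$ registers can be multiplied along a binary tree, padded with identities. Use $Tr^2$ steps for each multiplication at height $r$. By Lemma 3, the tree takes at most $T\lceil\log_2k\rceil^3$ steps, uses $O(Tk)$ units in total, and retains a factor of at least $\exp(-2C/T)$.

Put $S_\ell=\lfloor2^{\ell-1}/(\ell+1)^3\rfloor$, and fix $\ell_0$ such that $S_\ell\ge1$ for all $\ell>\ell_0$. Let $\ell_1\ge\ell_0$ be least with $2^{\ell_1}\ge2+\lceil\log_2(K+1)\rceil^3$. Set $s_0=t-2^{\ell_1+1}$.

Step $r$ of the head stores the current letter through the map $\eta_{\phi+s_0+r}$. For $\ell=\ell_1,\dots,\ell_0$, we maintain the following invariant: at time $t-2^\ell$, the head holds one register for the product up to time $t-2^{\ell+1}$, and separate registers for the $2^\ell$ later inputs.

For $\ell=\ell_1$, the switch, the decoder and a tree with $T=1$, followed by waiting, establish the invariant. To pass from $\ell$ to $\ell-1$, multiply the $2^\ell+1$ registers by a tree with $T=S_\ell$. This fits in $2^{\ell-1}$ steps, during which the new inputs are stored. After $\ell=\ell_0$, only $O(1)$ registers and letters remain, and a lookup at time $t$ completes the product.

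Since $\sum_{\ell>\ell_0}1/S_\ell<\infty$, the final amplitude is $\Omega(1)$. Each head has $O(K+4^{\ell_1})=O(K)$ units in total. The last stages of the heads form the output block, and by (8) they hold the required products at time $t$.

**Norms.** Every block is read once, so the whole update is one step with $O(tK)$ units. Initialize the heads as on zero switch outputs and identity inputs. Replace identity units by ReLUs with $O(1)$ offsets that cover all intended preactivations.

First remove the pulse. Then every stage always holds an intended value, so the hidden norm is $O(\sqrt{tK})$ at all times. Restoring the pulse moves the initial state by $3R\sqrt N=O(\sqrt{tK})$. The recurrence is nonexpansive, so the same norm bound holds with the pulse.

After the switches fire, the main pipeline may hold unintended values. They cannot affect the output at time $t$, because each later stage of a head depends only on the preceding stage and the current letter. ∎

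### A.6 Proof of Theorem 3

It suffices to construct networks with $\|U\|_2\le1$ and the claimed ratio of margin to hidden norm. By homogeneity of ReLU, we can then rescale so that $\|h_s\|\le1$. Following Emami et al. (2019), replace $U$ by the orthogonal matrix
$$\begin{pmatrix}U&(I-UU^\top)^{1/2}\\(I-U^\top U)^{1/2}&-U^\top\end{pmatrix}.$$
Give the new units initial value zero and bias $-1$. They remain zero, so the original states are unchanged.

**(a)** Let $M$ be the transition monoid of an automaton for $z$. Let every $\eta_k$ map a letter to its transition, and write $z(\mu)$ for the label determined by $\mu$. Apply Lemma 5 and use the readout
$$\frac1{\sqrt{|\Phi||M|}}\sum_{\phi\in\Phi}\sum_{\mu\in M}z(\mu)\,y_{\phi,\mu}.$$
It is affine and 1-Lipschitz in $h_t$, with margin $a\sqrt{|\Phi|/|M|}=\Omega(\sqrt t)$. The hidden norm is $O(\sqrt{t\log\log t})$.

**(b)** Apply Lemma 5 at length $t'=t-2$ with $M=\{\pm1\}$. Take the direct sum over all choices of $\eta=(\eta_1,\dots,\eta_{2t'})$, and scale by $Z^{-1/2}$, where $Z$ is the number of pairs $(\eta,\phi)$. The hidden norm is now $O(\sqrt{\log\log t})$.

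At time $t'$, a contraction of the output blocks equals $(a/\sqrt2)\chi(x')$, where $x'=x_1\cdots x_{t'}$ and
$$\chi(x')=Z^{-1/2}\Big(\prod_{s\le t'}\eta_{\phi+s}(x_s)\Big)_{\eta,\phi}.$$
Averaging over $\eta$ shows that these vectors are orthonormal.

Let $F(x')\in\{\pm1\}^{\Sigma^2}$ list the labels of the two-letter continuations of $x'$. A contraction maps each $\chi(x')$ to $e_{F(x')}\otimes\chi(x')$. The map $y\mapsto|y|/2$ is a single step, with $G=(I;-I)/\sqrt2$ and $G'=(I,I)/\sqrt2$. Since $|\chi(x')|$ is a fixed unit vector, one additional stage produces a register for $F(x')$ of amplitude $\Omega(1)$. This stage also stores $x_{t-1}$.

A second additional stage computes the label by a lookup at time $t$. The two stages have biases of norm $O(1)$, so the hidden norm remains $O(\sqrt{\log\log t})$. The margin is $\Omega(1)$.

**(c)** Use the same direct sum at length $t$, over $O(t)$ independent uniform choices of $\eta$. For two distinct words and one random $\eta$, the fraction of $\phi\in\Phi$ at which their output signs differ lies in $[0,1]$ and has mean $1/2$. By Hoeffding's inequality and a union bound over $|\Sigma|^{2t}$ pairs, some choice makes every pair differ in at least a quarter of all output registers. After the same scaling, the final states are at pairwise distance $\Omega(1)$. ∎

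## B Proofs in Section 4

### B.1 Proof of Theorem 4

*Upper bound.* Let $n=\lfloor\sqrt\tau\rfloor$. Fix the first $t-n$ letters, choose the others uniformly, and put $H_s=B^{-s}h_{t-n+s}/\rho$. Lemma 1 gives (3) with $\kappa=1$ and $A_s=U/B$. Every flip changes the label, so Lemma 2 applies with $g=B^{-2n}\gamma^2/\rho^2$. The bound follows, because $B^n\le\exp(n/\tau)=1+o(1)$ and $\log_2\log n=\log_2\log\tau-O(1)$.

*Lower bound.* Use the program of Appendix A.4 with $M=\{\pm1\}$ and $a_0=1$, for $P=t^2$ steps. Let $K$ be least with $n_K\ge\tau^2$. Then $K\to\infty$ and $K\le\log_2\log\tau+O(1)$.

If $\tau<t$, add a cell of level $K$ that is never reset. Its multiplications take $n_K$ steps, and the last output matrix of each is multiplied by $\exp(C/n_K)$. This preserves its amplitude. For large $\tau$, the factor is at most $1+1/\tau=B$.

Turn the program into a pipeline as in Appendix A.5, without switches or pairing. The resulting ReLU RNN has $\|U\|_2\le B$. At time $t$, at least $P-t$ stages have read the whole input. If two inputs have different parity, each of these stages has a cell whose values differ. The remaining steps of that cell's multiplication are together $B$-Lipschitz, so its two vectors are at distance at least $\sqrt2a_\infty/B$. Hence
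$$\gamma^2\ge(1-o(1))\,Pa_\infty^2/2 .$$

We bound the squared radius cell by cell. A resting cell of level $j$ has two possible hidden vectors at distance at most $\sqrt2a_j$, so it contributes at most $a_j^2/2$. The hidden vector of a multiplying cell is a 1-Lipschitz image of two registers, so it contributes at most $1$.

For $j<K$ we have $n_j<P$. So cell $j$ is multiplying in at most
$$\frac{2PT_j}{n_j}\le2P\Big(\frac1{j+1}+2^{-j}\Big)$$
stages. The input cell and the added cell contribute $O(P)$ in total. Since $a_j\to a_\infty$,
$$\rho^2\le\frac P2\sum_{j<K}a_j^2+O(P\log K)=(1+o(1))\,\frac{PKa_\infty^2}{2}.$$
Therefore $\gamma^2/\rho^2\ge(1-o(1))/K$. ∎

### B.2 Proof of Theorem 5

We use the notation of Appendix A.1, with $n=t$ and $H_s=h_s/\rho$. We claim that for tanh, (5) can be replaced by
$$X(u,i,s)=O(\sqrt\Delta). \tag{10}$$
Given (10), Jensen's inequality and (6) yield $v(k-1)-v(qk)\ge g-O(q^{-1/2})$, with $g=\gamma^2/\rho^2$. Take $q=\lceil\log t\rceil^2$ and iterate $k\mapsto qk+1$. This can be done $\Omega(\log t/\log\log t)$ times, so $g=O(\log\log t/\log t)$.

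To prove (10), consider the four trajectories with inputs $b$, $b'$, $b'^{\oplus i}$ and $b^{\oplus i}$, as the corners of a quadrilateral in this order. Two opposite sides are
$$\delta_r=h_r(b)-h_r(b'),\qquad\tilde\delta_r=h_r(b^{\oplus i})-h_r(b'^{\oplus i}).$$
They agree at time $i-1$. Put
$$L=\|\delta_{i-1}\|^2-\|\delta_s\|^2+\|\tilde\delta_{i-1}\|^2-\|\tilde\delta_s\|^2\le8\rho^2.$$
Lemma 1 gives $\|\delta_i-\tilde\delta_i\|^2\le2L$. After time $i$, all four trajectories read the same letters, and multiplication by $U$ does not increase $\|\delta-\tilde\delta\|$. It remains to bound the increase caused by the activation.

Fix one neuron and one step $r>i$. Each side of the quadrilateral determines an interval $E$ of preactivations. Let $w(E)$ be the mean of $\tanh^2$ on $E$, or its value there if $E$ is a point. The activation multiplies this side by $1-w(E)$, so its squared length falls by at least $w(E)|E|^2$. Let $\ell_4$ be the sum of $w(E)|E|^2$ over all four sides, and let $\ell_2$ be the sum over the sides $\delta,\tilde\delta$.

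Let $\zeta,\tilde\zeta$ be the signed lengths of these two sides, and let $w,\tilde w$ be their means. Expanding the square gives
$$\big((1-w)\zeta-(1-\tilde w)\tilde\zeta\big)^2-(\zeta-\tilde\zeta)^2\le2|\zeta\tilde\zeta|(w+\tilde w). \tag{11}$$

Let $I$ be the convex hull of the four preactivations, and let $R$ be the largest absolute value in $I$. Some side $E^*$ has length at least $|I|/2$. At least half of $E^*$ lies at distance $R/16$ or more from zero. This is clear if $|I|\le R/2$, and otherwise it follows from $|E^*|\ge R/4$.

By concavity, $\tanh(R/16)\ge\tanh(R)/16$. Thus $w(E^*)\ge\tanh^2(R)/512$, and
$$\max\{w,\tilde w\}\,|I|^2\le\tanh^2(R)\,|I|^2=O(\ell_4).$$
We have $|\zeta\tilde\zeta|w\le\sqrt{w\zeta^2}\sqrt{w|I|^2}$, and similarly for $\tilde w$. So the right side of (11) is $O(\sqrt{\ell_2\ell_4})$.

Sum over all neurons and all steps $i<r\le s$. The terms $\ell_2$ add up to at most $L$. The terms $\ell_4$ add up to at most $16\rho^2$, because each side has length at most $2\rho$ at time $i$. Cauchy–Schwarz gives
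$$\|\delta_s-\tilde\delta_s\|^2=O(\rho\sqrt L).$$
Finally, $\mathbb E\|\delta_s-\tilde\delta_s\|^2=8\rho^2X$ and $\mathbb EL=4\rho^2\Delta$. Jensen's inequality now gives (10). ∎
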